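\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\numberwithin{equation}{section}

\title[When the Kalman--Bucy filter forgets]{When the Kalman--Bucy filter forgets; an exact nonuniform criterion by iterated Gramians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

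\begin{abstract}
We study the Kalman--Bucy filter of a finite dimensional linear time-varying system with measurable, locally bounded coefficients and positive definite initial covariance. We give a necessary and sufficient condition for the filter to forget its initial condition in total variation or, equivalently, in the metric of its own error covariance. No uniformity or growth bound is assumed, and the Riccati equation does not enter the condition. The criterion is recursive: from the controllability and observability Gramians we build a system with one state less. A completely controllable and completely observable system of dimension $n$ forgets if and only if the sum of the traces of the two Gramians diverges at each of $n$ successive stages. For an arbitrary system, the construction gives the exact number of directions that are never forgotten. When all $n$ stages can be carried out, it also gives the number of successive halvings of the memory on any time interval, up to constants that depend only on $n$.
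\end{abstract}

\maketitle

\section{Introduction}

\subsection{State of the art}
Kalman introduced uniform complete controllability and observability in order to prove that the Riccati equation and the optimal filter lose track of their initial data \cite{Kalman,KB}. These conditions are sufficient. This article determines how much controllability and observability is necessary.

Let $\Sigma=(A,B,C)$ denote the linear time-varying system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t),\qquad t\geq0,
\end{equation}
where $x(t)\in\R^n$ and the coefficients are measurable and bounded on bounded intervals. If $\Phi$ is the transition matrix of $A$, the Gramians of $\Sigma$ are
\begin{align*}
W(s,t)&=\int_s^t\Phi(s,\tau)B(\tau)B^T(\tau)\Phi^T(s,\tau)\,d\tau,\\
M(s,t)&=\int_s^t\Phi^T(\tau,s)C^T(\tau)C(\tau)\Phi(\tau,s)\,d\tau .
\end{align*}
The system is \textit{completely controllable} (CC) if for every $s$ there is $t>s$ with $W(s,t)>0$. It is \textit{completely observable} (CO) if the same holds for $M$.

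The associated filtering problem is
\begin{equation}\label{sde}
dX=AX\,dt+B\,d\mathsf w,\qquad dY=CX\,dt+d\mathsf v,
\end{equation}
where $X_0$ and the standard Brownian motions $\mathsf w,\mathsf v$ are independent. The covariance of the Kalman--Bucy filter solves
\begin{equation}\label{ric}
\dot P=AP+PA^T+BB^T-PC^TCP,\qquad P(0)>0,
\end{equation}
and stays positive definite. An error in the initial estimate is propagated by the transition matrix $\Psi$ of $A-PC^TC$.

\begin{definition}\label{def:forget}
The system $\Sigma$ \textit{forgets} if $P(t)^{-1/2}\Psi(t,0)\to0$ as $t\to\infty$.
\end{definition}

Thus the effect of the initial error must become negligible compared with the uncertainty of the filter. This is equivalent to stability of the filter in total variation (Proposition \ref{equiv}). If $P$ and $P^{-1}$ are bounded, it is also equivalent to $\Psi(t,0)\to0$. In general it differs from that Euclidean property, which depends on the choice of state coordinates.

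\subsubsection{\textnormal{\textbf{Uniform and stationary perspective}}}
For bounded coefficients, uniform complete controllability and observability imply that $P$ and $P^{-1}$ are bounded and that $\Psi$ decays exponentially; see \cite{KB} and the account in \cite{BDM}. Euclidean stability also holds under uniform detectability and stabilizability, as shown in discrete time in \cite{AM}. For time-invariant plants, non-Gaussian initial laws are treated in \cite{OP}, and a necessary and sufficient condition for Euclidean stability in discrete time was recently given in \cite{RQM}. Bougerol \cite{Bougerol} used the contraction property of Riccati maps to remove uniformity when the coefficients form a stationary ergodic sequence. A related theory of monotone symplectic maps is developed in \cite{LW}.

\subsubsection{\textnormal{\textbf{Nonuniform framework}}}
Huerta \cite{Huerta} calls a system \textit{nonuniformly completely observable} (NUCO) if there are positive functions $\vartheta_0,\vartheta_1,\sigma_0$ and constants $\nu_0,\nu_1\geq 0$ such that
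\begin{equation}\label{nuco}
\vartheta_0(\sigma)e^{-2\nu_0t}I\leq M(t,t+\sigma)\leq\vartheta_1(\sigma)e^{2\nu_1t}I
\quad\text{for }t\geq 0,\ \sigma\geq\sigma_0(t).
\end{equation}
Under growth and decay hypotheses, it is proved there that NUCO is preserved by output feedback and is dual to the \textit{nonuniform complete controllability} (NUCC) of \cite{HMR}. Its relation with detectability is studied in \cite{HM}.

NUCO and NUCC imply CO and CC, but they do not imply forgetting. We will see that this can fail even when $\sigma_0$ is constant, the exponents are arbitrarily small, and all the eigenvalues of $W(0,t)$ and $M(0,t)$ tend to infinity.

A similar difficulty is familiar from gradient estimators. These correspond to $A=0$ and $B=C^T$, where $P\equiv I$ solves \eqref{ric}. The sufficient condition for their convergence discussed in \cite{BO,CMP} is optimal for the class of signals with given Gramian bounds, but it is not necessary for an individual signal. For a general triple there is a further difficulty: the metric $P(t)^{-1}$ is itself unknown.

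\subsection{Novelty of this work}
We cut the time axis into intervals on which $\tr(WM)=1$. If there are infinitely many of them, their Gramians determine a \textit{derived system} $\Sigma'$ of dimension $n-1$ through explicit matrix formulas. Repeating this as long as possible gives systems $\Sigma_0=\Sigma,\Sigma_1,\dots,\Sigma_r$, with $r\leq n$.

The main result, Theorem \ref{main}, states that a CC and CO system forgets exactly $r$ directions. In particular, it forgets if and only if
\[
\lim_{t\to\infty}\big(\tr W_{\Sigma_j}(0,t)+\tr M_{\Sigma_j}(0,t)\big)=\infty
\quad\text{for } j=0,1,\dots,n-1 .
\]
The theorem also gives the number of forgotten directions without CC or CO. We know of no earlier necessary and sufficient condition of Gramian type for a general time-varying triple.

The second result, Theorem \ref{rate}, is quantitative. When $r=n$, the intervals of the last stage count the successive halvings of the memory of the filter, from above and from below, with constants depending only on $n$.

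Finally, forgetting has the two symmetries studied in \cite{Huerta}: it is invariant under duality and under bounded output feedback, with no growth hypothesis (Theorem \ref{dual}).

Several ingredients come from elsewhere. Counting trajectories of finite energy modulo those of bounded support imitates the Royden decomposition of potential theory. It is also close to the deficiency index problem for Hamiltonian systems, where trace tests detect the maximal index and some intermediate cases \cite{LM}. For $n=1$ our criterion is the continuous analogue of the Seidel--Stern theorem on continued fractions. The use of the eigenvalues of $WM$ goes back to balanced realizations \cite{Moore}, and partitions adapted to the coefficients are used for $2\times2$ canonical systems in \cite{BD}. Removing a state that is both measured and controlled recalls the structure algorithm \cite{Silverman}. The new point is a reduction of the dimension that uses only Gramians and preserves the number of remembered directions exactly.

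\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm. For a symmetric matrix $W\geq0$ we put $|z|_W^2=z^TWz$ and
\[
[z]_W^2=\sup_{\eta}\,(2\eta^Tz-\eta^TW\eta).
\]
Then $[\cdot]_W$ is a norm on $\ran W$ and equals $+\infty$ elsewhere. We use the following least squares fact. If $G$ is a bounded operator from a Hilbert space to $\R^n$, then
\begin{equation}\label{ls}
\min\{\|w\|^2:Gw=z\}=[z]^2_{GG^*},
\end{equation}
where $\min\emptyset=+\infty$. The notation $f\lesssim g$ means $f\leq cg$ with $c$ depending only on $n$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Intervals are \textit{nonoverlapping} if their interiors are disjoint.

\subsection{Structure of the article}
Section 2 expresses forgetting in terms of the energy of trajectories. Section 3 constructs the derived system and proves that it has the same memory as the original one. Section 4 contains the main theorem, its quantitative form, the invariance results and two examples. Section 5 comments on the scope of the results.

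\section{Forgetting: basic notions and energy preliminaries}

Put $Z=P^{-1}$, so that
\begin{equation}\label{ricZ}
\dot Z=-A^TZ-ZA+C^TC-ZBB^TZ .
\end{equation}
Let $\Theta$ be the transition matrix of $A+BB^TZ$, and let $Q(t)=\Psi^T(t,0)Z(t)\Psi(t,0)$. Differentiation gives
\begin{gather}
\dot Q(t)=-\Psi^T(t,0)\,(C^TC+ZBB^TZ)\,\Psi(t,0),\label{Qdot}\\
\Theta^T(t,s)Z(t)\Psi(t,s)=Z(s).\label{pair}
\end{gather}
A \textit{trajectory} is a pair $(x,u)$ solving \eqref{sys} with $u$ locally square integrable. Its \textit{energy} on an interval is the integral of $|u|^2+|Cx|^2$. By \eqref{ricZ}, any two trajectories $(x,u)$ and $(z,w)$ satisfy
\begin{equation}\label{square}
\frac{d}{dt}\,x^TZz=u^Tw+(Cx)^TCz-(u-B^TZx)^T(w-B^TZz).
\end{equation}

\begin{definition}
By \eqref{Qdot}, $Q(t)$ decreases to a limit $Q_\infty\geq 0$. The \textit{memory index} of $\Sigma$ is $d(\Sigma)=\rank Q_\infty$.
\end{definition}

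The forgotten initial errors form the subspace $\ker Q_\infty$, and $\Sigma$ forgets if and only if $d(\Sigma)=0$.

Let $\cE$ be the Hilbert space of trajectories of finite energy on $[0,\infty)$, with squared norm $|x(0)|^2+\|u\|_2^2+\|Cx\|_2^2$. Let $\cE_c$ be the subspace of those that vanish for large $t$.

\begin{lemma}\label{energy}
The index $d(\Sigma)$ is the codimension of the closure of $\cE_c$ in $\cE$. It depends neither on $P(0)$ nor on the initial time.
\end{lemma}

\begin{proof}
Use the equivalent norm in which $|x(0)|^2$ is replaced by $|x(0)|_{Z(0)}^2$. By \eqref{square}, the inner product of $(x,u)\in\cE$ and $(z,w)\in\cE_c$ is
\[
\int_0^\infty(u-B^TZx)^T(w-B^TZz)\,dt .
\]
Every $f\in L^2$ of bounded support occurs as $w-B^TZz$: it suffices to solve $\dot z=(A+BB^TZ)z+Bf$ backwards from zero. Hence $\cE_c^\perp$ consists of the trajectories of finite energy with $u=B^TZx$, for which $x=\Theta(\cdot,0)a$.

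By \eqref{square}, such a trajectory has finite energy if and only if $|x(t)|^2_{Z(t)}$ is bounded. By \eqref{pair}, this quantity equals $[Z(0)a]^2_{Q(t)}$, which increases to $[Z(0)a]^2_{Q_\infty}$. Therefore $\dim\cE_c^\perp=\rank Q_\infty$.

The codimension does not involve $P(0)$. Restarting \eqref{ric} at time $s$ from $P(s)$ replaces $Q_\infty$ by a congruent matrix, so the initial time is irrelevant too.
\end{proof}

Let $\cY_t$ be the $\sigma$-field of the observations in \eqref{sde} up to time $t$. Let $\pi_t^\mu$ be the conditional law of $X_t$ given $\cY_t$ when $X_0$ has law $\mu$. Let $\pi_t$ be the Gaussian law computed by the Kalman--Bucy filter started from $\mu_0=\mathsf N(0,P(0))$.

\begin{proposition}\label{equiv}
The following statements are equivalent:
\begin{itemize}
\item[a)] $\Sigma$ forgets.
\item[b)] Any two positive definite solutions $P_1,P_2$ of the Riccati equation satisfy $P_1^{-1/2}P_2P_1^{-1/2}\to I$ as $t\to\infty$.
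\item[c)] $\mathbb E^\mu\|\pi_t^\mu-\pi_t\|_{TV}\to0$ for every initial law $\mu$ that has a density.
\end{itemize}
\end{proposition}

\begin{proof}
If $\tilde P$ is a solution with $\Delta=\tilde P(0)-P(0)>0$, differentiation shows that
\[
\tilde P(t)-P(t)=\Psi(t,0)\Big(\Delta^{-1}+\int_0^t\Psi^T(\tau,0)C^TC\,\Psi(\tau,0)\,d\tau\Big)^{-1}\Psi^T(t,0).
\]
The integral lies between $0$ and $Z(0)$ by \eqref{Qdot}. So $Z^{1/2}(\tilde P-P)Z^{1/2}\to0$ if and only if a) holds. Two arbitrary solutions can be compared with a third one lying above both. By Lemma \ref{energy}, this proves that a) and b) are equivalent.

If $\mu=\mathsf N(a,P(0))$, the two filters have covariance $P(t)$ and their means differ by $\Psi(t,0)a$. Hence c) implies a).

Conversely, assume a) and write $\mu=f\mu_0$. Bayes' formula gives the standard identity (compare \cite{vH})
\[
\mathbb E^\mu\|\pi_t^\mu-\pi_t\|_{TV}
=\mathbb E\,\big|\mathbb E[f(X_0)\mid\cY_t,X_t]-\mathbb E[f(X_0)\mid\cY_t]\big|,
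\]
where $\mathbb E$ refers to the initial law $\mu_0$. The right side is $2$-Lipschitz in $f\in L^1(\mu_0)$, so it suffices to show that it tends to zero for bounded Lipschitz $f$.

The two conditional laws of $X_0$ are Gaussian, with deterministic covariances bounded by $P(0)$. The error equation of the filter gives $\operatorname{Cov}(X_t,X_0\mid\cY_t)=\Psi(t,0)P(0)$. Hence these covariances differ by $P(0)Q(t)P(0)$, which is also the second moment matrix of the difference of the two conditional means. Since $Q(t)\to0$, statement c) follows.
\end{proof}

We next describe the index by means of sequences. For $s<t$, let $E_{s,t}(a,b)$ be the least energy on $[s,t]$ of a trajectory with $x(s)=a$ and $x(t)=b$.

A \textit{chain} is a sequence of functions $E_k:U_k\times U_{k+1}\to[0,\infty]$, $k\geq1$, where the $U_k$ are finite dimensional spaces. Each $E_k$ is required to be a quadratic form on a subspace and $+\infty$ outside it. Consider the sequences $(x_k)$ for which the squared seminorm $|x_1|^2+\sum_kE_k(x_k,x_{k+1})$ is finite. The \textit{index} of the chain is the codimension, in this space, of the closure of the finitely supported sequences. It does not change if the seminorm is replaced by an equivalent one.

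\begin{lemma}\label{elim}
For $k\geq1$, let $D_k$ be a vector space of ``pieces'', with a quadratic form $F_k\geq0$ and a linear map $D_k\to U_k\times U_{k+1}$ giving the two ends of a piece. Assume that $F_k^{1/2}$ is a complete norm on the kernel $D_k^0$ of this map. Let $E_k(a,b)$ be the infimum of $F_k$ over the pieces with ends $(a,b)$.

Then this infimum is attained when finite. Moreover, the space of sequences of pieces with matching ends and $|x_1|^2+\sum_k F_k<\infty$ has the same index as the chain $(E_k)$.

In particular, if $0\leq\tau_1<\tau_2<\cdots\to\infty$, the chain $(E_{\tau_k,\tau_{k+1}})$ has index $d(\Sigma)$.
\end{lemma}

\begin{proof}
By the Riesz theorem, each piece is uniquely the sum of an element of $D_k^0$ and a piece that is $F_k$-orthogonal to $D_k^0$. The latter is the minimizer, and it depends linearly on the ends. So the space of sequences of pieces is the orthogonal sum of the space of the chain and the $\ell^2$ sum of the $D_k^0$. This decomposition respects finite support, and finitely supported sequences are dense in the $\ell^2$ sum.

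For the last assertion, take as pieces the trajectories on $[\tau_k,\tau_{k+1}]$ and apply Lemma \ref{energy} with initial time $\tau_1$.
\end{proof}

Define the \textit{coupling} of an interval by
\[
\rho(s,t)=\tr\big(W(s,t)M(s,t)\big).
\]
The substitution $x=\Phi(t,0)\tilde x$ removes $A$. It leaves unchanged the energies, $Q$, $\rho$, $W(0,t)$, $M(0,t)$, and the properties CC and CO. \textit{From here to the end of Subsection 4.2 we work in these coordinates, so $A=0$.} The Gramians are then additive over intervals. Consequently $\rho$ is superadditive: $\rho(s,t)$ is at least the sum of the couplings of any nonoverlapping subintervals of $[s,t]$.

\begin{lemma}\label{window}
If $\rho(s,t)\leq1$, every trajectory on $[s,t]$ satisfies
\begin{equation}\label{volterra}
\|C(x-x(s))\|_2\leq\|u\|_2 .
\end{equation}
Moreover, with $W=W(s,t)$ and $M=M(s,t)$,
\[
\tfrac13\big(|a|_M^2+[b-a]_W^2\big)\leq E_{s,t}(a,b)\leq3\big(|a|_M^2+[b-a]_W^2\big).
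\]
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives
\[
\Big|C(\tau)\int_s^\tau Bu\Big|^2\leq\tr\big(C(\tau)WC^T(\tau)\big)\|u\|_2^2,
\]
and integration in $\tau$ gives \eqref{volterra}. Hence $\|Cx\|_2$ and $|x(s)|_M$ differ by at most $\|u\|_2$. It follows that the energy is within a factor $3$ of $\|u\|_2^2+|x(s)|_M^2$. Now minimize under the constraint $\int_s^tBu=b-a$, using \eqref{ls}.
\end{proof}

\section{The derived system; construction and conservation of memory}

\subsection{Windows and derivation}

\begin{definition}
Put $t_0=0$ and, as long as it exists, let $t_{k+1}$ be the least $t>t_k$ with $\rho(t_k,t)=1$. The intervals $I_k=[t_k,t_{k+1}]$ are the \textit{windows} of $\Sigma$. The system is \textit{derivable} if it has infinitely many windows.
\end{definition}

In that case $t_k\to\infty$, because $\rho$ is continuous and $\rho(t,t)=0$.

\begin{lemma}\label{trace}
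A \textnormal{CC} and \textnormal{CO} system of dimension at least one is derivable if and only if $\tr W(0,t)+\tr M(0,t)\to\infty$.
\end{lemma}

\begin{proof}
If the system is derivable, then $k\leq\rho(0,t_k)\leq\tr W(0,t_k)\tr M(0,t_k)$. Conversely, use $\tr(WM)\geq\lambda_{\min}(W)\tr M$ and the symmetric inequality. Together with CC and CO, they show that divergence of either trace gives $\rho(s,t)\to\infty$ for every $s$.
\end{proof}

Let $\Sigma$ be derivable, and let $W_k,M_k$ be its Gramians on $I_k$. The eigenvalues of $W_kM_k$ are nonnegative with sum $1$, so the largest one satisfies $1/n\leq\lambda_k\leq1$. Choose a corresponding eigenvector $v_k$ with $v_k^TM_kv_k=1$, and put
\[
\xi_k=M_kv_k,\qquad\Pi_k=I-v_k\xi_k^T,\qquad H_k=\ker\xi_k^T .
\]
Thus $\Pi_k$ is the projection onto the hyperplane $H_k$ along $v_k$. For $k\geq1$ put
\[
m_k=v_{k-1}^TM_kv_{k-1},\qquad
L_k=I-\frac{v_{k-1}v_{k-1}^TM_k}{1+m_k},\qquad
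p_k=\frac{\Pi_kv_{k-1}}{\sqrt{1+m_k}} .
\]
Note that $L_k^{-1}=I+v_{k-1}v_{k-1}^TM_k$. Let $T_k^0:H_{k-1}\to H_k$ be the restriction of $\Pi_kL_k$, and define
\begin{equation}\label{T}
T_kz=\begin{cases}T_k^0z&\text{if $T_k^0$ is invertible},\\
T_k^0z+(\xi_k^TL_kz)\,p_k&\text{otherwise}.\end{cases}
\end{equation}

The map $T_k:H_{k-1}\to H_k$ is always invertible. Indeed, $\Pi_kL_k$ maps $\R^n=H_{k-1}\oplus\R v_{k-1}$ onto $H_k$ and sends $v_{k-1}$ to a multiple of $p_k$. So if $T_k^0$ is singular, then $p_k\notin\ran T_k^0$. In that case $T_kz=0$ forces both $\Pi_kL_kz=0$ and $\xi_k^TL_kz=0$, whence $z=0$.

Choose an isomorphism $S_0:\R^{n-1}\to H_0$, and put $S_k=T_kS_{k-1}$ and $R_k=S_k^{-1}\Pi_k$. For $k\geq1$ define the positive semidefinite matrices of order $n-1$
\begin{equation}\label{derived}
M_k'=S_{k-1}^TM_kL_kS_{k-1},\qquad
W_k'=R_k\Big(W_k+\frac{v_{k-1}v_{k-1}^T}{1+m_k}\Big)R_k^T .
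\end{equation}

\begin{definition}
The \textit{derived system} $\Sigma'=(0,B',C')$ has dimension $n-1$. Its coefficients vanish on $I_0$. For $k\geq1$, with $\ell_k=(t_{k+1}-t_k)/2$, they are
\begin{align*}
B'&=0,& C'&=(M_k'/\ell_k)^{1/2}&&\text{on the first half of }I_k,\\
B'&=(W_k'/\ell_k)^{1/2},& C'&=0&&\text{on the second half of }I_k.
\end{align*}
By convention, a system of dimension zero is CC and CO, is not derivable, and has index zero.
\end{definition}

\begin{remark}
On $I_k$, the coordinate $\xi_k^Tx$ can be both measured and steered at a cost of order one. The derived system discards that coordinate and records what happens to the other $n-1$. The results below hold for every choice of the vectors $v_k$ and of $S_0$.
\end{remark}

\subsection{Comparison of the energies}
Let $E_k$ and $E_k'$ be the least energies of $\Sigma$ and $\Sigma'$ on $I_k$. Given points $x_k\in\R^n$, write
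\[
x_k=z_k+w_kv_{k-1},\qquad z_k\in H_{k-1},\quad w_k\in\R\qquad(k\geq1).
\]
With $W_k^\flat=\Pi_kW_k\Pi_k^T$, put
\begin{align*}
G_k&=|x_k|^2_{M_k}+[z_{k+1}-\Pi_kx_k]^2_{W_k^\flat}&&(k\geq0),\\
F_k(z_k,w_k,z_{k+1})&=w_k^2+G_k&&(k\geq1).
\end{align*}

\begin{lemma}\label{compare}
We have
\begin{align}
E_k(x_k,x_{k+1})&\asymp G_k+w_{k+1}^2&&(k\geq0),\label{cmp1}\\
\min_{w\in\R}F_k(S_{k-1}a,w,S_kb)&\asymp E_k'(a,b)&&(k\geq1).\label{cmp2}
\end{align}
\end{lemma}

\begin{proof}
Since $W_k\xi_k=\lambda_kv_k$, we have $W_k=\lambda_kv_kv_k^T+W_k^\flat$, with $\ran W_k^\flat\subset H_k$. Hence, by \eqref{ls},
\[
[x_{k+1}-x_k]^2_{W_k}=\lambda_k^{-1}(w_{k+1}-\xi_k^Tx_k)^2+[z_{k+1}-\Pi_kx_k]^2_{W_k^\flat}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{xi}
|\xi_k^Tx|\leq|x|_{M_k}\quad\text{for all }x\in\R^n.
\end{equation}
As $1\leq\lambda_k^{-1}\leq n$, Lemma \ref{window} yields \eqref{cmp1}.

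For \eqref{cmp2}, put $\hat M=M_kL_k$ and $\hat W=W_k^\flat+p_kp_k^T$. Replace the variable $w$ by
\[
\omega=\sqrt{1+m_k}\,\Big(w+\frac{v_{k-1}^TM_kz}{1+m_k}\Big).
\]
Then
\begin{equation}\label{complete}
z+wv_{k-1}=L_kz+\frac{\omega\,v_{k-1}}{\sqrt{1+m_k}},\qquad
w^2+|z+wv_{k-1}|^2_{M_k}=\omega^2+|z|^2_{\hat M}.
\end{equation}
Therefore $F_k(z,w,z')=|z|_{\hat M}^2+\omega^2+[z'-T_k^0z-\omega p_k]^2_{W_k^\flat}$, and \eqref{ls} gives
\begin{equation}\label{minF}
\min_wF_k(z,w,z')=|z|^2_{\hat M}+[z'-T_k^0z]^2_{\hat W}.
\end{equation}
Taking $\omega=0$ in \eqref{complete} and using \eqref{xi}, we get $|\xi_k^TL_kz|\leq|L_kz|_{M_k}\leq|z|_{\hat M}$. Also $[p_k]_{\hat W}\leq1$. Hence replacing $T_k^0$ by $T_k$ changes the right side of \eqref{minF} by a factor between $1/3$ and $3$.

Finally, $\ran\hat W\subset H_k$ and $W_k'=R_k\hat WR_k^T$. For $z=S_{k-1}a$ and $z'=S_kb$ we thus obtain
\[
|z|^2_{\hat M}+[z'-T_kz]^2_{\hat W}=|a|^2_{M_k'}+[b-a]^2_{W_k'}.
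\]
This equals $E_k'(a,b)$, because $\Sigma'$ is only observed on the first half of $I_k$ and only controlled on the second.
\end{proof}

\begin{theorem}\label{reduction}
If $\Sigma$ is derivable, then $d(\Sigma')=d(\Sigma)$. If in addition $\Sigma$ is \textnormal{CC} or \textnormal{CO}, then $\Sigma'$ has the same property.
\end{theorem}

\begin{proof}
By Lemma \ref{elim}, $d(\Sigma)$ is the index of the chain $(E_k)_{k\geq1}$. By \eqref{cmp1}, the squared seminorm of this chain is equivalent to
\[
|z_1|^2+w_1^2+\sum_{k\geq1}(G_k+w_{k+1}^2)=|z_1|^2+\sum_{k\geq1}F_k(z_k,w_k,z_{k+1}).
\]
On the right side, each $w_k$ occurs in one term only. Apply Lemma \ref{elim} with the triples $(z,w,z')$ on which $F_k$ is finite as pieces, and with $(z,z')$ as their ends. Its hypothesis holds because $F_k(0,w,0)\geq w^2$. Thus $d(\Sigma)$ is the index of the chain $(\min_wF_k)$. By \eqref{cmp2}, this is the index of $(E_k')$, which is $d(\Sigma')$. For $n=1$ all the spaces $H_k$ are zero, and the same argument gives $d(\Sigma)=0$.

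Suppose that $\Sigma$ is CC. Given $k\geq1$, choose $l$ with $W(t_k,t_l)>0$. Any $x_k\in H_{k-1}$ can then be joined to $x_l=0$ with finite energy. By Lemma \ref{compare}, every state of $\Sigma'$ can be steered to zero on $[t_k,t_l]$. So $\Sigma'$ is CC.

Suppose that $\Sigma'$ is not CO. Then there are $a\neq0$ and $k\geq1$ with $E_j'(a,a)=0$ for all $j\geq k$. Take $z_j=S_{j-1}a$ and the minimizing $w_j$. By \eqref{cmp2}, $F_j=0$, so $w_j=0$ and $G_j=0$ for $j\geq k$. By \eqref{cmp1}, $E_j(x_j,x_{j+1})=0$ for these $j$. Hence $x_j=x_k\neq0$ and $M_jx_k=0$ for all $j\geq k$, and $\Sigma$ is not CO.
\end{proof}

\section{The exact criterion in a nonuniform context}

\subsection{Main result}
It remains to compute the index when the construction stops. Put
\[
V_o(\Sigma)=\{a:\sup_t|a|_{M(0,t)}<\infty\},\qquad
V_c(\Sigma)=\{\eta:\sup_t|\eta|_{W(0,t)}<\infty\}.
\]

\begin{lemma}\label{terminal}
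If $\Sigma$ is not derivable, then $d(\Sigma)=n-\codim V_o-\codim V_c$.
\end{lemma}

\begin{proof}
There is $s$ such that $\rho(s,t)<1$ for all $t>s$. Take $s$ as the initial time. By \eqref{volterra}, the map $(x,u)\mapsto(x(s),u)$ is a topological isomorphism of $\cE$ onto $V_o\times L^2(s,\infty)$.

Let $u\in L^2$ have bounded support. The trajectory starting from $0$ with input $u$ is eventually equal to $\int_s^\infty Bu$, and its output is in $L^2$. So $\int_s^\infty Bu\in V_o$. Consequently, if $\eta\perp V_o$, then $B^T\eta=0$ almost everywhere on $(s,\infty)$. This shows that $V_o^\perp\subset V_c$.

The image of $\cE_c$ consists of the pairs $(-\int_s^\infty Bu,u)$ with $u$ of bounded support. A pair $(\eta,f)\in V_o\times L^2$ is orthogonal to all of them, for the product inner product, if and only if $f=B^T\eta$. Hence
\[
d(\Sigma)=\dim(V_o\cap V_c)=\dim V_c-\dim V_o^\perp. \qedhere
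\]
\end{proof}

\begin{theorem}\label{main}
Let $\Sigma$ be any system \eqref{sys} with measurable, locally bounded coefficients. Put $\Sigma_0=\Sigma$ and $\Sigma_{j+1}=\Sigma_j'$, and let $r\leq n$ be the first index for which $\Sigma_r$ is not derivable. Then
\begin{equation}\label{formula}
d(\Sigma)=n-r-\codim V_o(\Sigma_r)-\codim V_c(\Sigma_r),
\end{equation}
where the codimensions are taken in $\R^{n-r}$.

If $\Sigma$ is \textnormal{CC} and \textnormal{CO}, in particular if it is \textnormal{NUCC} and \textnormal{NUCO}, then $d(\Sigma)=n-r$. In this case $\Sigma$ forgets if and only if, successively for $j=0,1,\dots,n-1$,
\begin{equation}\label{test}
\lim_{t\to\infty}\big(\tr W_{\Sigma_j}(0,t)+\tr M_{\Sigma_j}(0,t)\big)=\infty .
\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{reduction} gives $d(\Sigma)=d(\Sigma_r)$, and Lemma \ref{terminal} gives \eqref{formula}.

If $\Sigma$ is CC and CO, so is every $\Sigma_j$, again by Theorem \ref{reduction}. For $j\leq\min\{r,n-1\}$, Lemma \ref{trace} shows that $\Sigma_j$ is derivable exactly when \eqref{test} holds. In particular both Gramians of $\Sigma_r$ are bounded, so the two codimensions in \eqref{formula} vanish.
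\end{proof}

\subsection{The time scale of forgetting}
For $s\leq t$ define
\[
\kappa(s,t)=\sup_{P(s)>0}\big\|P(t)^{-1/2}\Psi(t,s)P(s)^{1/2}\big\|,
\]
where the filter is started at time $s$ from $P(s)$. This number does not depend on the state coordinates. It is at most $1$ by \eqref{Qdot}, and it is submultiplicative over adjacent intervals. Let $h(s,t)$ be the largest number of nonoverlapping subintervals of $[s,t]$ on each of which $\kappa\leq1/2$. Thus $h$ counts the successive halvings of the memory.

\begin{theorem}\label{rate}
Assume that $r=n$, and let $N(s,t)$ be the number of windows of the scalar system $\Sigma_{n-1}$ contained in $[s,t]$. There is a constant $c\geq1$, depending only on $n$, such that
\[
c^{-1}N(s,t)-c\ \leq\ h(s,t)\ \leq\ c\,\big(N(s,t)+1\big)\qquad\text{for all }0\leq s\leq t.
\]
In particular, $\kappa(s,t)\leq2^{\,c-N(s,t)/c}$.
\end{theorem}

For the proof, call an interval $[s,t]$ \textit{$K$-cutting}, where $K\geq1$, if
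\[
E_{s,t}(0,b)\leq K\,E_{s,t}(a,b)\quad\text{for all }a,b.
\]

\begin{lemma}\label{cut}
For a system of dimension at least one:
\begin{itemize}
\item[a)] A $K$-cutting interval has $\kappa^2\leq1-1/K$.
\item[b)] An interval with $\kappa\leq1/2$ is $3$-cutting.
\item[c)] A $K$-cutting interval has $\rho\geq1/K$.
\item[d)] An interval that contains a $K$-cutting interval is $K$-cutting.
\end{itemize}
\end{lemma}

\begin{proof}
Write $E,W,M$ for the least energy and the Gramians on $[s,t]$. By \eqref{square},
\begin{equation}\label{value}
|b|^2_{Z(t)}=\min_a\big(|a|^2_{Z(s)}+E(a,b)\big),
\end{equation}
and the only minimizer is $\hat a=\Theta(s,t)b$. By \eqref{pair}, the matrix in the definition of $\kappa$ is the transpose of $Z(s)^{1/2}\Theta(s,t)Z(t)^{-1/2}$. Hence $\kappa$ is the supremum of $|\hat a|_{Z(s)}/|b|_{Z(t)}$ over $b\neq0$ and $Z(s)>0$.

a) It suffices to note that
\[
|b|^2_{Z(t)}\leq E(0,b)\leq KE(\hat a,b)=K\big(|b|^2_{Z(t)}-|\hat a|^2_{Z(s)}\big).
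\]

b) The hypothesis says that, for every $b$ and every $Z(s)>0$,
\begin{equation}\label{third}
3|\hat a|^2_{Z(s)}\leq E(\hat a,b).
\end{equation}
Fix $b$ and put $D=\ran W$. The form $q=E(\cdot,0)$ is positive definite on $D$. The function $E(\cdot,b)$ is finite exactly on $b+D$, where it equals $e_b+q(\cdot-a_b)$; here $e_b$ is its minimum and $a_b$ its minimizer. Choose $Z_0>0$ with $|a|_{Z_0}^2=q(a)$ on $D$.

Let $\bar a$ be the point of $b+D$ of least $Z_0$-norm, and take $Z(s)=\theta Z_0$ with $\theta>0$. Since $|\hat a|_{Z_0}\geq|\bar a|_{Z_0}$, minimality in \eqref{value} gives $E(\hat a,b)\leq E(\bar a,b)$. Then \eqref{third} gives $3\theta|\bar a|^2_{Z_0}\leq E(\bar a,b)$ for all $\theta$. So $\bar a=0$, and therefore $a_b\in D$.

For $\theta=1$ we now have $\hat a=a_b/2$, and \eqref{third} becomes $q(a_b)\leq2e_b$. Hence $E(0,b)=e_b+q(a_b)\leq3e_b$.

c) For every $b$ we have $[b]_W^2\leq E(0,b)\leq KE(b,b)\leq K|b|_M^2$. So $W>0$ and $W^{-1}\leq KM$, which gives $\tr(WM)\geq1/K$.

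d) Given a trajectory on the larger interval, replace it by zero before the smaller interval. On the smaller interval, replace it by the minimizer that goes from $0$ to the same end point. Leave it unchanged afterwards.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Fix $[s,t]$. For an integer $K\geq1$, let $\cN_K(\Sigma)$ be the largest number of nonoverlapping subintervals of $[s,t]$ that are $K$-cutting for $\Sigma$. It is finite by Lemma \ref{cut} c) and superadditivity. Since $(1-1/K)^{2K}\leq1/4$, parts a) and b) give
\begin{equation}\label{hN}
\lfloor\cN_K(\Sigma)/(2K)\rfloor\leq h(s,t)\leq\cN_3(\Sigma).
\end{equation}

\textit{Step 1: transfer of cutting intervals.} Let $\Sigma$ be derivable, of dimension at least two. We claim that there is an integer $c_1$, depending only on $n$, such that for $1\leq k<l$:
\begin{itemize}
\item[i)] if $[t_k,t_l]$ is $K$-cutting for $\Sigma'$, then $[t_{k-1},t_l]$ is $c_1K$-cutting for $\Sigma$;
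\item[ii)] if $[t_k,t_l]$ is $K$-cutting for $\Sigma$, then it is $c_1K$-cutting for $\Sigma'$.
\end{itemize}

For i), take any points $x_{k-1},\dots,x_l$. By \eqref{cmp1},
\begin{equation}\label{block}
\sum_{j=k-1}^{l-1}E_j\asymp G_{k-1}+\sum_{j=k}^{l-1}F_j+w_l^2 .
\end{equation}
By the hypothesis and \eqref{cmp2}, we can change $z_j,w_j$ for $k\leq j<l$ so that $z_k=0$, while the sum of the $F_j$ grows by a factor $\lesssim K$. Replace also $x_{k-1}$ by $0$. Then $G_{k-1}=0$ and $x_l$ is unchanged, so \eqref{block} proves i).

For ii), take any $z_k,\dots,z_l$, the minimizing $w_k,\dots,w_{l-1}$, and $w_l=0$. For every sequence with $w_l=0$, \eqref{cmp1} gives
\[
w_k^2+\sum_{j=k}^{l-1}E_j\asymp\sum_{j=k}^{l-1}F_j .
\]
By hypothesis, we can change $x_k,\dots,x_{l-1}$ so that $x_k=0$, while the sum of the $E_j$ grows by a factor at most $K$. The new sequence has $z_k=0$, $w_k=0$ and the same $z_l$. Together with \eqref{cmp2}, this proves ii).

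\textit{Step 2: counting.} By Lemma \ref{cut} c), a window of $\Sigma$ contains at most $K$ nonoverlapping $K$-cutting intervals of $\Sigma$. It contains at most one of $\Sigma'$, since such an interval has positive coupling and so has the midpoint of the window in its interior.

Take a nonoverlapping family of $K$-cutting intervals of either system, in increasing order. The convex hull of any $K+1$ consecutive members has some $t_j$ in its interior. Split a block of $3K+4$ consecutive members into two groups of $K+1$, a single interval $J$, and a last group of $K+1$. We obtain $1\leq k<l$ such that $J\subset[t_k,t_l]$ and $[t_{k-1},t_l]$ lies in the hull of the block. By Lemma \ref{cut} d) and Step 1, this hull is $c_1K$-cutting for the other system. Therefore
\begin{equation}\label{count}
\cN_{c_1K}(\Sigma)\geq\Big\lfloor\frac{\cN_K(\Sigma')}{3K+4}\Big\rfloor,\qquad
\cN_{c_1K}(\Sigma')\geq\Big\lfloor\frac{\cN_K(\Sigma)}{3K+4}\Big\rfloor .
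\end{equation}

\textit{Step 3: the scalar system.} On a window of $\Sigma_{n-1}$ we have $WM=1$. Lemma \ref{window} gives $E(0,b)\leq3Mb^2$ and $E(a,b)\geq Mb^2/6$, so the window is $18$-cutting.

Write $N=N(s,t)$. The interval $(s,t)$ meets at most $N+2$ windows and contains at most $N+1$ of their end points. A cutting interval either lies in a window or has such an end point in its interior. Hence
\[
N\leq\cN_{18}(\Sigma_{n-1}),\qquad\cN_K(\Sigma_{n-1})\leq K(N+2)+N+1 .
\]
Applying each inequality in \eqref{count} $n-1$ times and using \eqref{hN}, we obtain the two bounds for $h$. The last assertion follows from $\kappa\leq2^{-h}$.
\end{proof}

\begin{remark}
Let $r=n$. Theorem \ref{rate} has the following direct consequences.
\begin{itemize}
\item[a)] A uniform bound $\kappa(s,t)\leq K_0e^{-\alpha(t-s)}$, with $\alpha>0$, holds if and only if the windows of $\Sigma_{n-1}$ have bounded length.
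\item[b)] If $N(s,t)\geq\alpha(t-s)-\varepsilon s-c_0$, then $\kappa(s,t)\leq K_0\,2^{(\varepsilon s-\alpha(t-s))/c}$ for some $K_0$. This is a nonuniform exponential estimate of the type used in \cite{HMR,HM}, here in the metric of the filter.
\end{itemize}
\end{remark}

\subsection{Duality and preservation by output feedback}
We return to the original coordinates.

\begin{theorem}\label{dual}
For every system \eqref{sys} and every bounded measurable gain $F$,
\[
d(-A^T,C^T,B^T)=d(A,B,C)=d(A-BFC,B,C).
\]
\end{theorem}

\begin{proof}
By \eqref{ricZ}, $Z$ solves the Riccati equation of the dual system. The corresponding error matrix is $-(A+BB^TZ)^T$. By \eqref{pair}, its transition matrix from $0$ to $t$ is $Z(t)\Psi(t,0)P(0)$. So the matrix $Q(t)$ of the dual system is $P(0)Q(t)P(0)$, and the first equality follows.

The map $(x,u)\mapsto(x,u+FCx)$ sends the trajectories of $(A,B,C)$ onto those of $(A-BFC,B,C)$. Both it and its inverse preserve bounded support and multiply the energy by at most $2+2\sup_t\|F(t)\|^2$. Lemma \ref{energy} gives the second equality.
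\end{proof}

\subsection{The planar case and two examples}
For $n=2$ the second test in \eqref{test} is one explicit series. Let $\mathsf J$ be the rotation by $\pi/2$. With the notation of Section 3, put
\[
g_k=\frac{\xi_k^Tv_{k-1}+\xi_{k-1}^Tv_k}{1+m_k}
\]
if this number is not zero, and $g_k=-(1+m_k)^{-1/2}$ otherwise. Put also $s_0=1$ and $s_k=g_1\cdots g_k$.

\begin{corollary}\label{planar}
A \textnormal{CC} and \textnormal{CO} system of dimension two forgets if and only if it is derivable and
\[
\sum_{k\geq1}\left[s_{k-1}^2\,\frac{|\mathsf J\xi_{k-1}|^2_{M_k}+\det M_k}{1+m_k}
+\frac1{s_k^2}\Big(|\mathsf Jv_k|^2_{W_k}+\frac{\det(v_{k-1},v_k)^2}{1+m_k}\Big)\right]=\infty .
\]
\end{corollary}

\begin{proof}
The vector $e_k=\mathsf J\xi_k$ spans $H_k$. We have $\det(x,e_k)=\xi_k^Tx$ and $\Pi_kx=\det(v_k,x)e_k$. Since $\det L_k=1/(1+m_k)$,
\[
\det(v_k,L_ke_{k-1})=\frac{\xi_{k-1}^TL_k^{-1}v_k}{1+m_k}=\frac{\xi_k^Tv_{k-1}+\xi_{k-1}^Tv_k}{1+m_k}.
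\]
If this number vanishes, then $L_k^{-1}v_k=\det(v_{k-1},v_k)e_{k-1}$, and \eqref{T} sends this vector to $p_k$. In both cases $T_ke_{k-1}=g_ke_k$, so we may take $S_k=s_ke_k$.

The Gram determinant of $v_{k-1},e_{k-1}$ with respect to $M_k$ equals $\det M_k$. Using this in \eqref{derived}, we see that the two terms of the series are $M_k'$ and $W_k'$. Theorem \ref{main} completes the proof.
\end{proof}

\begin{example}
Let $\alpha_1\neq\alpha_2$, $A=0$ and, for $t\in[k,k+1)$,
\[
B=\tfrac1{\sqrt2}\big((k+1)^{-\alpha_1},(k+1)^{-\alpha_2}\big)^T,\qquad
C=\tfrac1{\sqrt2}\big((k+1)^{\alpha_1},(k+1)^{\alpha_2}\big).
\]
Since $CB=1$, we have $t_k=k$, and we may take $v_k=B(k)$, so that $\xi_k=C^T(k)$. Put $\alpha=\alpha_1+\alpha_2$. Then $\det(\xi_{k-1},\xi_k)^2$ has exact order $k^{2\alpha-2}$, and $\det(v_{k-1},v_k)^2$ has exact order $k^{-2\alpha-2}$.

It follows that the eigenvalues of both Gramians on $[t,t+3]$ are bounded above and below by multiples of powers of $1+t$. So the system is NUCO and NUCC, with $\sigma_0\equiv3$ and arbitrarily small positive exponents.

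A Taylor expansion gives $g_k=1-\alpha/(2k)+O(k^{-2})$, so $s_k^2$ has exact order $k^{-\alpha}$. The general term in Corollary \ref{planar} therefore has exact order $k^{\alpha-2}+k^{-\alpha-2}$. Hence
\[
\Sigma\text{ forgets}\iff|\alpha_1+\alpha_2|\geq1 .
\]
If $|\alpha_1|,|\alpha_2|<1/2$, then $V_o=V_c=\{0\}$, so all the eigenvalues of $W(0,t)$ and $M(0,t)$ tend to infinity. Nevertheless $d(\Sigma)=1$.
\end{example}

\begin{example}
Let $(A,B_0,C_0)$ be a minimal time-invariant system with one input and one output. Write its transfer function in lowest terms as $\varphi/\chi$, with $\chi$ monic. The system
\[
\Sigma=(A,\ e^{\beta t}B_0,\ e^{\gamma t}C_0),\qquad\beta+\gamma\neq0,
\]
is NUCO and NUCC with constant $\sigma_0$. Put $a=\min\{\beta,-\gamma\}$ and $b=\max\{\beta,-\gamma\}$. Let $\psi=\chi$ if $\beta+\gamma<0$, and $\psi=\varphi$ if $\beta+\gamma>0$. Assume that $\psi$ has no root with real part $a$.

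We claim that $d(\Sigma)$ is the number of roots of $\psi$ in the strip $a<\operatorname{Re}z<b$, counted with multiplicity. So the filter remembers the \textit{poles} in this strip when the coupling fades, and the \textit{zeros} in it when the coupling grows.

To prove this, use the controller form. There $x=(\zeta,\dots,\zeta^{(n-1)})$, $u=e^{-\beta t}\chi(\partial_t)\zeta$ and $y=e^{\gamma t}\varphi(\partial_t)\zeta$. Let $\cH^j_a$ be the space of functions $\zeta$ such that $e^{-at}\zeta$ lies in the Sobolev space $H^j(0,\infty)$. An output injection that moves the spectrum of $A$ to the left of $b$ shows that finite energy implies $\zeta\in\cH^n_b$. Hence
\[
\cE=\{\zeta\in\cH^n_b:\psi(\partial_t)\zeta\in\cH_a^0\}.
\]
With $j=\deg\psi$, the Fourier transform shows that $\psi(\partial_t)$ maps $\cH_a^j$ onto $\cH_a^0$. So $\cE$ is the direct sum of $\cH^n_b\cap\cH^j_a$ and the solutions of $\psi(\partial_t)\zeta=0$ whose exponents lie in the strip. The first summand is a Hilbert space embedded continuously with finite codimension, so it is closed in $\cE$. It contains $\cE_c$, and smooth cutoffs show that $\cE_c$ is dense in it. Lemma \ref{energy} proves the claim.

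In particular, every value $r\in\{0,\dots,n\}$ occurs, with $|\beta|$ and $|\gamma|$ as small as we wish. So the sequence of tests \eqref{test} can first fail at any of its $n$ stages.
\end{example}

\section{Conclusions and comments}

For a completely controllable and completely observable system, the $n$ divergence conditions \eqref{test} are necessary and sufficient for the Kalman--Bucy filter to forget. Without these two hypotheses, formula \eqref{formula} still gives the number of remembered directions. This number is invariant under duality and bounded output feedback.

\medskip
We end with three comments on the scope of the results.

\medskip
\noindent a) Each stage uses only the Gramians of the windows, one eigenvector per window, and matrix operations. The criterion is nevertheless recursive, and we have written it in closed form only for $n\leq2$.

\medskip
\noindent b) Theorem \ref{rate} estimates the number of halvings from both sides, but it estimates $\kappa$ only from above. A single interval may reduce the memory by much more than one half. A two-sided estimate of $\log\kappa$ is left open.

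\medskip
\noindent c) Detectability in the sense of \cite{Huerta,HM} refers to the Euclidean norm. Our estimates pass to that norm through
\[
\|\Psi(t,s)\|\leq\|P(t)\|^{1/2}\,\|P(s)^{-1}\|^{1/2}\,\kappa(s,t),
\]
which requires separate bounds on $P$ and $P^{-1}$. Singular initial covariances and singular observation noise are not treated here.

\end{document}
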